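# Undecidability of Conservative Extensions for Linear and Guarded Existential Rules: A Proof with Five Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Lutz, and Marcinkowski proved that it is undecidable whether one set of linear tuple-generating dependencies (TGDs) is a conservative extension of another. This holds whether conservativity is defined by conjunctive queries or by homomorphisms, and for guarded TGDs it holds even if the set being extended is empty. We give a short, self-contained proof of this theorem by reduction from two-counter machines. The linear case takes three rules. The guarded case is obtained by reversing one of them and adding a base case. As in the original theorem, the arity of relation symbols is not bounded.

## 1 Introduction

Tuple-generating dependencies (TGDs), or existential rules, serve both as database constraints and as an ontology language. Among the classes of TGDs with decidable query answering, the linear and the guarded ones are particularly well known (Calì, Gottlob, and Lukasiewicz 2012; Calì, Gottlob, and Kifer 2013).

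When a set of TGDs $T_1$ is replaced by a set $T_2$, one would like to know whether queries can receive new answers. If no conjunctive query (CQ) over a given query schema does, on any database over a given data schema, then $T_2$ is *CQ-conservative* over $T_1$. The stronger property of being *hom-conservative* requires a homomorphism from the chase with $T_2$ to the chase with $T_1$. The special case $T_1=\emptyset$ is called *triviality*. Jung, Lutz, and Marcinkowski (2022, Theorem 2), henceforth JLM, proved the following:

1. hom-conservativity is undecidable for linear TGDs;
2. CQ-conservativity is undecidable for linear TGDs;
3. triviality is undecidable for guarded TGDs.

We give a simpler proof of this theorem, covering all three points. The decidability results of JLM, for frontier-one TGDs and for triviality of linear TGDs, are separate theorems that we do not revisit.

JLM use homomorphisms to *detect errors* in computations. Their $T_1$ generates all candidate computations of a Conway function, using a family of rules that implements modular arithmetic. Their $T_2$ attaches to each candidate a structure that maps back into it exactly if the candidate is faulty. The candidates overlap, so correctness requires an analysis of the chase: it has no non-trivial endomorphism, and a homomorphism cannot stray from one candidate into another. The guarded case needs a further construction and an induction that recovers candidates from an arbitrary database.

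We instead let the homomorphism *carry out* the computation. Our $T_1$ is a single rule, which writes down a number line and the transition table of a two-counter machine. Our $T_2$ adds a sequence of blank configurations, and mapping this sequence to the number line amounts to running the machine. There are no candidates to generate and no errors to detect, and we never have to describe the shape of a chase. All three points follow from the same two short lemmas.

**Related Work.** Several ingredients are taken from JLM. They too let $T_2$ add a fixed infinite structure with two paths that are synchronized through globally shared constants, and they use self-loops to absorb such a structure in a finite database. It is also their idea to treat the guarded case by turning rules that generate a structure into rules that recognize it, with guards supplied by the database.

Viewing a two-counter machine as two one-counter devices that move in lockstep is a classical technique; see for instance the undecidability of simulation between one-counter machines (Jančar, Moller, and Sawa 1999). Jung et al. (2017) used two-counter machines for conservative extensions in the guarded fragment of first-order logic, where negation and disjunction are available. Botoeva et al. (2016) survey conservative extensions in description logics. We are not aware of an earlier proof of the theorem other than that of JLM.

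## 2 Preliminaries

**Relational Databases.** A *schema* $\Sigma$ is a set of relation symbols. A *$\Sigma$-instance* is a possibly infinite set of facts $R(\bar c)$, where $R\in\Sigma$ and $\bar c$ is a tuple of constants. Some constants are designated as *nulls*, and a *database* is a finite instance without nulls. The set of constants that occur in $I$ is $\mathsf{adom}(I)$.

A *$\Sigma$-homomorphism* from $I$ to $J$ is a map $\mathsf{adom}(I)\to\mathsf{adom}(J)$ that preserves all facts with a symbol from $\Sigma$. A *homomorphism* preserves all facts. Either is *database-preserving* if it moves only nulls. We write $I\to_\Sigma J$ if a database-preserving $\Sigma$-homomorphism exists.

**Conjunctive Queries.** A *CQ* $q(\bar x)$ is a formula $\exists\bar y\,\phi(\bar x,\bar y)$, where $\phi$ is a conjunction of relational atoms without constants. We write conjunctions with commas and also treat them as sets of atoms. By $q(I)$ we mean the set of tuples that satisfy $q$ in $I$.

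**TGDs.** A *TGD*, or *rule*, is a universally quantified implication $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ between such conjunctions. It is *linear* if its body $\phi$ has at most one atom. It is *guarded* if $\phi$ is empty or has an atom that contains all variables of $\phi$. A *model* of a set of TGDs $T$ is an instance that satisfies all of them.

We write $\mathsf{chase}_T(D)$ for the result of chasing a database $D$ with $T$. In particular, $\mathsf{chase}_\emptyset(D)=D$. The chase uses only relation symbols from $D$ and $T$. Beyond this, we need only its standard universal property (Deutsch, Nash, and Remmel 2008; Calì, Gottlob, and Kifer 2013):

> **(U)** $\mathsf{chase}_T(D)$ is a model of $T$ that contains $D$, and it has a database-preserving homomorphism to every model of $T$ that contains $D$.

For a tuple $\bar c$ over $\mathsf{adom}(D)$, we write $D,T\models q(\bar c)$ if $\bar c\in q(J)$ for every model $J\supseteq D$ of $T$. By (U), this is equivalent to $\bar c\in q(\mathsf{chase}_T(D))$.

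## 3 Conservative Extensions

We use the notions of JLM.

**Definition 1.** Fix a data schema $\Sigma_D$, a query schema $\Sigma_Q$, and sets of TGDs $T_1,T_2$.

- $T_2$ is *$\Sigma_D,\Sigma_Q$-hom-conservative over $T_1$* if every $\Sigma_D$-database $D$ satisfies $\mathsf{chase}_{T_2}(D)\to_{\Sigma_Q}\mathsf{chase}_{T_1}(D)$.
- $T_2$ is *$\Sigma_D,\Sigma_Q$-CQ-conservative over $T_1$* if $D,T_2\models q(\bar c)$ implies $D,T_1\models q(\bar c)$, for all $\Sigma_D$-databases $D$, CQs $q$ over $\Sigma_Q$, and tuples $\bar c$ over $\mathsf{adom}(D)$.
- When $T_1=\emptyset$, we say instead that $T_2$ is *$\Sigma_D,\Sigma_Q$-hom-trivial* or *$\Sigma_D,\Sigma_Q$-CQ-trivial*, respectively.

In the associated decision problems, the sets of TGDs and the schemas are finite and form the input.

Hom-conservativity implies CQ-conservativity, because a match of $q$ in $\mathsf{chase}_{T_2}(D)$ can be composed with the $\Sigma_Q$-homomorphism to $\mathsf{chase}_{T_1}(D)$. One reduction therefore handles both notions, provided that its positive instances are hom-conservative and its negative instances are not even CQ-conservative.

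## 4 Undecidability

We prove the theorem of JLM in the following form.

**Theorem 1.** *None of the following is decidable:*

1. *hom-conservativity for linear TGDs;*
2. *CQ-conservativity for linear TGDs;*
3. *hom-triviality, and likewise CQ-triviality, for guarded TGDs.*

*Points 1 and 2 hold already for $T_1\subseteq T_2$ with $|T_1|=1$ and $|T_2|=3$, and Point 3 for sets of four TGDs. In all cases one can take $\Sigma_D=\Sigma_Q$. The size of the rules and the arities are not bounded.*

### 4.1 Two-Counter Machines

Let $O=\{\mathsf{inc},\mathsf{dec},\mathsf{skip},\mathsf{zero}\}$. Each *operation* $a\in O$ denotes a relation $\xrightarrow{a}$ on $\mathbb N$. These relations consist of the following pairs, for $m\in\mathbb N$:
$$
m\xrightarrow{\mathsf{inc}}m+1,\qquad m+1\xrightarrow{\mathsf{dec}}m,\qquad m\xrightarrow{\mathsf{skip}}m,\qquad 0\xrightarrow{\mathsf{zero}}0 .
$$

A *two-counter machine* $M=(S,s_0,\Delta)$ has a finite set of states $S$, an initial state $s_0\in S$, and a set of transitions $\Delta\subseteq S\times O\times O\times S$. A *configuration* is a triple $(s,m,n)\in S\times\mathbb N\times\mathbb N$. It has $(s',m',n')$ as a *successor* if there are $a,b\in O$ with
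$$
(s,a,b,s')\in\Delta,\qquad m\xrightarrow{a}m',\qquad n\xrightarrow{b}n'. \tag{$*$}
$$
We require that no configuration has two different successors. The *run* of $M$ is the maximal sequence of successive configurations that starts with $(s_0,0,0)$, and $M$ *halts* if its run is finite.

**Theorem 2** (Minsky 1967, Chapter 14). *It is undecidable whether a given two-counter machine halts.*

Our format covers the usual instructions. "In state $s$, increment the first counter and go to $s'$" is the transition $(s,\mathsf{inc},\mathsf{skip},s')$. "In state $s$, go to $s'$ if the first counter is zero, and otherwise decrement it and go to $s''$" is the pair $(s,\mathsf{zero},\mathsf{skip},s')$, $(s,\mathsf{dec},\mathsf{skip},s'')$. The second counter is symmetric, and an input can be loaded by initial increments.

### 4.2 The Main Mechanism

Fix a machine $M$, with $S$, $O$, and $\mathbb N$ pairwise disjoint. Call the elements of $S\cup O\cup\{0\}$ *parameters*, and list them in a tuple $\bar p$. Let $\bar v$ be the corresponding tuple of distinct variables $v_p$, one for each parameter $p$. Tuples of constants $\bar c$ of the same length are indexed in the same way.

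We use the schema $\Sigma=\{\mathsf{Op},\mathsf{Trans},\mathsf{Edge}\}$ and two further symbols, $\mathsf{Num}$ and $\mathsf{Conf}$. Let $\mathit{succ}(\bar v,x,y)$ abbreviate the conjunction of the atoms
$$
\begin{aligned}
&\mathsf{Op}(v_{\mathsf{inc}},x,y),\quad \mathsf{Op}(v_{\mathsf{dec}},y,x),\quad \mathsf{Op}(v_{\mathsf{skip}},x,x),\quad \mathsf{Op}(v_{\mathsf{zero}},v_0,v_0),\\
&\mathsf{Trans}(v_s,v_a,v_b,v_{s'})\quad\text{for all }(s,a,b,s')\in\Delta,\\
&\mathsf{Edge}(\bar v,x,y).
\end{aligned}
$$
It says that $y$ behaves like $x+1$ and that the transition table is present. The $\mathsf{Edge}$-atom only serves as a guard in Section 4.4.

For triples $\bar z=(u,x,y)$ and $\bar z'=(u',x',y')$, we transcribe $(*)$ as the CQ
$$
\mathit{step}(\bar z,\bar z')\;=\;\exists w_1,w_2\ \ \mathsf{Trans}(u,w_1,w_2,u'),\ \mathsf{Op}(w_1,x,x'),\ \mathsf{Op}(w_2,y,y').
$$
Consider the following three linear TGDs:
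$$
\mathsf{Num}(\bar v,x)\ \to\ \exists y\ \ \mathit{succ}(\bar v,x,y),\ \mathsf{Num}(\bar v,y) \tag{R1}
$$
$$
\mathsf{Num}(\bar v,v_0)\ \to\ \mathsf{Conf}(v_{s_0},v_0,v_0) \tag{R2}
$$
$$
\mathsf{Conf}(\bar z)\ \to\ \exists\bar z'\ \ \mathit{step}(\bar z,\bar z'),\ \mathsf{Conf}(\bar z') \tag{R3}
$$
Rule (R1) provides a number line, while (R2) and (R3) demand an infinite run. If $M$ does not halt, the number line already meets this demand.

**Lemma 1.** *Assume that $M$ does not halt, and let $I$ be a model of (R1) without $\mathsf{Conf}$-facts. Then $I$ can be extended to a model of (R1)–(R3) by adding only $\mathsf{Conf}$-facts over $\mathsf{adom}(I)$.*

*Proof.* Let $(s_i,m_i,n_i)_{i\ge0}$ be the run of $M$. Consider any fact in $I$ of the form $\mathsf{Num}(\bar c,c_0)$. By repeated use of (R1), there are $d_0,d_1,\ldots\in\mathsf{adom}(I)$, not necessarily distinct, with $d_0=c_0$ and $\mathit{succ}(\bar c,d_m,d_{m+1})\subseteq I$ for all $m$. Hence $I$ contains

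- $\mathsf{Op}(c_a,d_m,d_{m'})$ whenever $m\xrightarrow{a}m'$, and
- $\mathsf{Trans}(c_s,c_a,c_b,c_{s'})$ whenever $(s,a,b,s')\in\Delta$.

Put $\bar e_i=(c_{s_i},d_{m_i},d_{n_i})$. By $(*)$, $\mathit{step}(\bar e_i,\bar e_{i+1})$ holds in $I$ for all $i$. Add all facts $\mathsf{Conf}(\bar e_i)$, and do the same for every fact of the form $\mathsf{Num}(\bar c,c_0)$ in $I$.

The result satisfies (R2) because $\bar e_0=(c_{s_0},c_0,c_0)$. It satisfies (R3) because every $\mathsf{Conf}$-fact is some $\mathsf{Conf}(\bar e_i)$, for which $\bar e_{i+1}$ is a witness. It still satisfies (R1), which does not mention $\mathsf{Conf}$. ∎

If $M$ halts, a finite piece of the number line shows that the demand is not met. For $\ell\ge1$, view parameters and numbers as non-null constants and define the $\Sigma$-database
$$
D_\ell\;=\;\mathit{succ}(\bar p,0,1)\cup\dots\cup\mathit{succ}(\bar p,\ell-1,\ell)\cup\mathit{succ}(\bar p,\ell,\ell).
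$$
This is the line from $0$ to $\ell$ with a loop at its end. Further define the CQ
$$
q_\ell(\bar z_0)\;=\;\exists\bar z_1,\dots,\bar z_\ell\ \ \mathit{step}(\bar z_0,\bar z_1),\dots,\mathit{step}(\bar z_{\ell-1},\bar z_\ell).
$$

**Lemma 2.** *Assume that $M$ halts after fewer than $\ell$ steps. Then*

1. *$(s_0,0,0)\in q_\ell(J)$ for every model $J$ of (R2) and (R3) that contains $\mathsf{Num}(\bar p,0)$;*
2. *$(s_0,0,0)\notin q_\ell(D_\ell)$.*

*Proof.* For Point 1, use (R2) once and (R3) $\ell$ times.

For Point 2, note that the $\mathsf{Trans}$-facts of $D_\ell$ are exactly the transitions of $M$. Moreover, every fact $\mathsf{Op}(a,m,m')\in D_\ell$ with $m<\ell$ satisfies $m\xrightarrow{a}m'$.

Suppose that $h$ is a match of $q_\ell$ in $D_\ell$ with $h(\bar z_0)=(s_0,0,0)$. If $i<\ell$ and $h(\bar z_i)$ is a configuration with both counters at most $i$, then the three atoms of $\mathit{step}(\bar z_i,\bar z_{i+1})$ yield $(*)$. Thus $h(\bar z_{i+1})$ is the successor of $h(\bar z_i)$, and its counters are at most $i+1$. By induction, $M$ makes $\ell$ steps, a contradiction. ∎

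### 4.3 The Reduction for Linear TGDs

Let $T_1=\{\text{R1}\}$, $T_2=\{\text{R1},\text{R2},\text{R3}\}$, and $\Sigma_D=\Sigma_Q=\Sigma\cup\{\mathsf{Num}\}$.

*If $M$ does not halt, then $T_2$ is hom-conservative over $T_1$.* Let $D$ be a $\Sigma_D$-database. Lemma 1 extends $I=\mathsf{chase}_{T_1}(D)$ to a model $J$ of $T_2$. By (U), there is a database-preserving homomorphism from $\mathsf{chase}_{T_2}(D)$ to $J$. Since $I$ and $J$ have the same constants and the same $\Sigma_Q$-facts, it witnesses $\mathsf{chase}_{T_2}(D)\to_{\Sigma_Q}I$.

*If $M$ halts, then $T_2$ is not CQ-conservative over $T_1$.* Take $\ell$ as in Lemma 2 and let
$$
D_\ell^+=D_\ell\cup\{\mathsf{Num}(\bar p,m)\mid 0\le m\le\ell\}.
$$
Point 1 of that lemma gives $D_\ell^+,T_2\models q_\ell(s_0,0,0)$. On the other hand, $D_\ell^+$ is itself a model of $T_1$, and $q_\ell$ does not mention $\mathsf{Num}$. So Point 2 gives $D_\ell^+,T_1\not\models q_\ell(s_0,0,0)$.

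The rules and schemas are computable from $M$, so Points 1 and 2 of Theorem 1 follow from Theorem 2.

### 4.4 The Reduction for Guarded TGDs

For triviality, we cannot use (R1) to create the number line. Instead, we derive $\mathsf{Num}$-facts only where the database already contains what (R1) asks for. To do so, we read (R1) backwards, starting from a loop:
$$
\mathit{succ}(\bar v,x,x)\ \to\ \mathsf{Num}(\bar v,x) \tag{R4}
$$
$$
\mathit{succ}(\bar v,x,y),\ \mathsf{Num}(\bar v,y)\ \to\ \mathsf{Num}(\bar v,x) \tag{R5}
$$
Both rules are guarded by their $\mathsf{Edge}$-atom. Let $T=\{\text{R2},\text{R3},\text{R4},\text{R5}\}$ and $\Sigma_D=\Sigma_Q=\Sigma$. Note that databases can no longer contain $\mathsf{Num}$-facts.

*If $M$ does not halt, then $T$ is hom-trivial.* Let $D$ be a $\Sigma$-database and let $I$ be its closure under (R4) and (R5), which adds only $\mathsf{Num}$-facts over $\mathsf{adom}(D)$. Then $I$ is a model of (R1). Indeed, every $\mathsf{Num}$-fact of $I$ was derived by (R4) or (R5), and the body of that rule supplies the witness $y$ required by (R1), with $y=x$ in the case of (R4).

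Let $J$ be the extension of $I$ given by Lemma 1. It satisfies (R2) and (R3). It also satisfies (R4) and (R5), which do not mention $\mathsf{Conf}$. Thus $J$ is a model of $T$ with the same constants and the same $\Sigma$-facts as $D$, and (U) yields $\mathsf{chase}_T(D)\to_\Sigma D$.

*If $M$ halts, then $T$ is not CQ-trivial.* Take $\ell$ as in Lemma 2. Every model of $T$ that contains $D_\ell$ contains $\mathsf{Num}(\bar p,\ell)$ by (R4), and hence $\mathsf{Num}(\bar p,\ell-1),\dots,\mathsf{Num}(\bar p,0)$ by (R5). Lemma 2 now gives $D_\ell,T\models q_\ell(s_0,0,0)$ and $D_\ell,\emptyset\not\models q_\ell(s_0,0,0)$.

Together with Theorem 2, this proves Point 3 and completes the proof of Theorem 1. ∎

**Remark.** The linear reduction of JLM has an empty data schema, and ours can be given one too. In Section 4.3, set $\Sigma_D=\emptyset$, add a ternary symbol $\mathsf{Init}$ to $\Sigma_Q$, and add to both $T_1$ and $T_2$ the rule
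$$
\to\ \exists\bar v\ \ \mathsf{Num}(\bar v,v_0),\ \mathsf{Init}(v_{s_0},v_0,v_0).
$$
The argument for non-halting $M$ is unchanged. If $M$ halts, then the Boolean CQ $\exists\bar z\,(\mathsf{Init}(\bar z),q_\ell(\bar z))$ follows from $T_2$ on the empty database. It fails in $D_\ell^+\cup\{\mathsf{Init}(s_0,0,0)\}$, which is a model of $T_1$.

## 5 Future Work

Our reductions use few rules, but the arities of $\mathsf{Num}$ and $\mathsf{Edge}$ grow with the machine, and so does the number of variables shared by a rule's body and head. JLM show that both kinds of conservativity are decidable when each rule has exactly one such frontier variable. The present proof does not determine the least frontier size, or the least arity, at which undecidability sets in.
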